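# A Short Proof of Unified Robust Necessary Optimality Conditions for Uncertain Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Fritz John theorem of Wang, Li and Feng for uncertain multiobjective problems on a Banach space. The data are uniformly locally Lipschitz with finite worst-case values, and the uncertainty sets are arbitrary nonempty completely regular spaces. The proof consists of one lemma along a ray and one separation, and it uses no subdifferential calculus. Limits in the relaxed Clarke subdifferential are understood as cluster points, as the original proof requires. An example shows that the theorem is false if only convergent sequences are admitted, as in the originally printed definition. Weak and strong KKT conditions follow under the original constraint qualification and regularity condition, respectively.

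**Keywords** Robust multiobjective optimization · Fritz John conditions · Clarke subdifferential · Stone–Čech compactification

**Mathematics Subject Classification** 90C46 · 90C29 · 49J52

## 1 Introduction

The robust approach to an uncertain multiobjective problem replaces every objective and constraint by its worst case. The resulting functions are suprema, so multiplier rules are naturally expressed through the parameters at which these suprema are attained. Chuong [2, 3] obtained such rules for nonsmooth nonconvex data under compactness assumptions on the uncertainty sets or on their almost active parts. For related rules in semi-infinite optimization, see Zheng and Yang [15].

Without compactness, there may be no active parameter at all. Mordukhovich and Nghia [10] and Pérez-Aros [12] estimated subdifferentials of suprema over arbitrary index sets. Bachir and Blot [1] proved a Fritz John (FJ) rule in terms of almost active constraints for equi-Gateaux differentiable families. For convex functions, Correa, Hantoute and López [5, 6] recovered active parameters by compactifying the index set and regularizing the data. Wang, Li and Feng [14, Theorem 3.1] used this construction to obtain FJ conditions for uniformly locally Lipschitz uncertain multiobjective problems.

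The proof in [14], which is the only earlier one we know, has three stages. First, diagonal nets are used to show that the regularized functions are upper semicontinuous and that the active sets are compact. Next, the Clarke subdifferential of each supremum is estimated, in the manner of [4, Theorem 2.8.2]. Finally, the problem is scalarized, and Fermat's rule and the rule for finite maxima are applied. Does the multiplier rule need these stages?

We show that it needs none of them. If there are no multipliers, a single separation gives a direction, and an argument in one real variable shows that all objectives and active constraints decrease along it. The ingredients are classical. Obtaining a descent direction by separation goes back to John [8]. Following near maximizers to a limit parameter is the device of Danskin [7] and Clarke [4, Sect. 2.8], and it also appears in [14]. Our minimization on a segment is a one-sided form of the mean value argument of Lebourg [9]. The contribution here is to apply these ideas directly on a ray from the solution, which makes the subdifferential of the supremum unnecessary.

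One correction to the statement is needed. Formula (1) of [14] defines a relaxed subdifferential through convergent sequences, whereas the proof there extracts limits by compactness and so obtains only limits of subnets. With the literal sequential definition, the theorem is false (Example 3.1). We prove it, with no additional hypothesis, for the cluster points which that proof produces. We also prove the literal version when the uncertainty sets are compact metrizable and the dual unit ball is weak\* sequentially compact.

Section 2 fixes the notation and the problem. Section 3 contains the proof and the example. Section 4 deduces the Karush–Kuhn–Tucker (KKT) conditions, and Sect. 5 concludes.

## 2 Preliminaries

Let $X$ be a real Banach space. Its dual $X^*$ carries the weak\* topology, and $\mathrm{cl}^*\mathrm{co}$ denotes the weak\* closed convex hull. We use two standard facts [13, Chap. 3]. The closed unit ball $B_{X^*}$ is weak\* compact. If a nonempty weak\* closed convex set $D\subseteq X^*$ does not contain $0$, then some $d\in X$ satisfies $\langle x^*,d\rangle<0$ for all $x^*\in D$.

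For a function $\phi$ that is Lipschitz near $x$, the Clarke directional derivative and subdifferential are

$$
\phi^\circ(x;d):=\limsup_{y\to x,\ \tau\downarrow0}\frac{\phi(y+\tau d)-\phi(y)}{\tau},\qquad
\partial\phi(x):=\{x^*\in X^*:\langle x^*,\cdot\rangle\le\phi^\circ(x;\cdot)\}.
$$

The only result from nonsmooth analysis that we need is the following consequence of the Hahn–Banach theorem.

**Proposition 2.1** [4, Proposition 2.1.2] *If $\phi$ is $L$-Lipschitz near $x$, then $\partial\phi(x)\subseteq LB_{X^*}$, and for each $d\in X$ there is $x^*\in\partial\phi(x)$ with $\langle x^*,d\rangle=\phi^\circ(x;d)$.*

Let $\varphi$ be a function on $X\times Y$, where $Y$ is a topological space, and let $\partial_1\varphi$ be its Clarke subdifferential in the first variable. The *relaxed subdifferential* $\bar\partial_1\varphi(\bar x,y)$ is the weak\* closed convex hull of all $x^*$ for which there are sequences satisfying

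$$
x_n\to\bar x,\qquad x_n^*\in\partial_1\varphi(x_n,y_n),\qquad (y,x^*)\text{ is a cluster point of }(y_n,x_n^*)_n\text{ in }Y\times X^*. \tag{1}
$$

Requiring $(y_n,x_n^*)\to(y,x^*)$ instead gives the set printed in [14], which we denote by $\bar\partial_1^{\,s}\varphi(\bar x,y)$. Admitting arbitrary convergent nets can only enlarge $\bar\partial_1\varphi(\bar x,y)$, so Theorem 3.1 below covers that convention as well.

Put $K:=\{1,\dots,l\}$ and $I:=\{1,\dots,m\}$. The uncertain problem is

$$
\text{(UMP)}\qquad \min_{x\in X}\ \big(f_1(x,u_1),\dots,f_l(x,u_l)\big)\quad\text{s.t.}\quad g_i(x,v_i)\le0,\ i\in I,
$$

where $f_k:X\times U_k\to\mathbb R$, $g_i:X\times V_i\to\mathbb R$, and $U_k$, $V_i$ are nonempty completely regular (Hausdorff) spaces. Throughout, we fix $\bar x\in X$ and assume:

- **(A1)** The functions $F_k:=\sup_{u\in U_k}f_k(\cdot,u)$ and $G_i:=\sup_{v\in V_i}g_i(\cdot,v)$ are real-valued.
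- **(A2)** There are $L>0$ and an open ball $O$ centered at $\bar x$ on which all the functions $f_k(\cdot,u)$ and $g_i(\cdot,v)$ are $L$-Lipschitz.

These are the standing assumptions of [14], where (A2) is imposed at every point.

**Definition 2.1** A point $x$ is *feasible* if $G_i(x)\le0$ for all $i\in I$. A feasible point $\bar x$ is a *local robust weakly efficient solution* of (UMP) if it has a neighborhood containing no feasible $x$ with $F_k(x)<F_k(\bar x)$ for all $k\in K$.

## 3 A Direct Study of Optimality Conditions

We treat objectives and constraints together. Let $h:X\times W\to\mathbb R$ be any one of the functions $f_k$, $g_i$, and put $H:=\sup_{w\in W}h(\cdot,w)$. Let $\mathfrak W$ be the Stone–Čech compactification of $W$. It is a compact Hausdorff space containing $W$ as a dense subspace, and every bounded continuous real function on $W$ extends continuously to it [11, §38]. Following [5, 6, 14], define

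$$
\hat h(x,\omega):=\limsup_{w\to\omega,\ w\in W}h(x,w)=\inf_N\ \sup_{w\in N\cap W}h(x,w),\qquad\omega\in\mathfrak W, \tag{2}
$$

where $N$ runs over the neighborhoods of $\omega$. Directly from (2) and (A2), for $x,y\in O$, $w\in W$ and $\omega\in\mathfrak W$,

$$
h(x,w)\le\hat h(x,w),\qquad \hat h(x,\omega)\le H(x),\qquad \hat h(x,\omega)\le\hat h(y,\omega)+L\|x-y\|. \tag{3}
$$

Thus, on $O$, the function $\hat h(\cdot,\omega)$ is either finite and $L$-Lipschitz or identically $-\infty$. The second case cannot occur for $\omega\in W$; when it occurs, the subdifferential is taken to be empty. Set

$$
\mathfrak W(\bar x):=\{\omega\in\mathfrak W:\hat h(\bar x,\omega)=H(\bar x)\},\qquad
A_h:=\mathrm{cl}^*\mathrm{co}\bigcup_{\omega\in\mathfrak W(\bar x)}\bar\partial_1\hat h(\bar x,\omega).
$$

By Proposition 2.1, the weak\* closed convex set $A_h$ lies in $LB_{X^*}$, so it is weak\* compact. We write $\mathfrak U_k$ for $\mathfrak W$ when $h=f_k$, and $\mathfrak V_i$ when $h=g_i$.

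**Lemma 3.1** *Assume (A1) and (A2). Let $d\in X$, and suppose that $H(\bar x+t_nd)\ge H(\bar x)$ for a sequence of positive numbers $t_n\to0$. Then $\langle x^*,d\rangle\ge0$ for some $x^*\in A_h$. In particular, the choice $d=0$ shows that $A_h\neq\emptyset$.*

**Proof** We may assume that $\bar x+t_nd\in O$ for all $n$. Choose $w_n\in W$ with

$$
h(\bar x+t_nd,w_n)>H(\bar x)-t_n^2. \tag{4}
$$

By (3) and (4), the continuous function $p_n(s):=\hat h(\bar x+sd,w_n)+t_ns$ satisfies $p_n(0)\le H(\bar x)<p_n(t_n)$. Its minimum on $[0,t_n]$ is therefore attained at some $s_n<t_n$. With $x_n:=\bar x+s_nd$, minimality gives

$$
\frac{\hat h(x_n+\tau d,w_n)-\hat h(x_n,w_n)}{\tau}\ge-t_n\qquad(0<\tau\le t_n-s_n).
$$

Hence Proposition 2.1 provides $x_n^*\in\partial_1\hat h(x_n,w_n)$ with $\langle x_n^*,d\rangle\ge-t_n$.

Let $(\omega,x^*)$ be a cluster point of $(w_n,x_n^*)_n$ in the compact space $\mathfrak W\times LB_{X^*}$. Then $\langle x^*,d\rangle\ge0$, and $x^*\in\bar\partial_1\hat h(\bar x,\omega)$ by (1). Moreover, (4) and (A2) give

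$$
H(\bar x)\ge h(\bar x,w_n)>H(\bar x)-t_n^2-Lt_n\|d\|.
$$

Every neighborhood of $\omega$ contains $w_n$ for infinitely many $n$, so (2) yields $\hat h(\bar x,\omega)=H(\bar x)$. Thus $x^*\in A_h$. $\square$

We can now prove the theorem of Wang, Li and Feng.

**Theorem 3.1** *Assume (A1) and (A2), let $\bar\partial_1$ be defined by (1), and let $\bar x$ be a local robust weakly efficient solution of (UMP). Then there are $\theta_k\ge0$, $k\in K$, and $\lambda_i\ge0$, $i\in I$, with $\sum_k\theta_k+\sum_i\lambda_i=1$, such that*

$$
0\in\sum_{k\in K}\theta_k\,\mathrm{cl}^*\mathrm{co}\bigcup_{\mu\in\mathfrak U_k(\bar x)}\bar\partial_1\hat f_k(\bar x,\mu)+\sum_{i\in I}\lambda_i\,\mathrm{cl}^*\mathrm{co}\bigcup_{\nu\in\mathfrak V_i(\bar x)}\bar\partial_1\hat g_i(\bar x,\nu), \tag{5}
$$

$$
\lambda_i\sup_{\nu\in\mathfrak V_i}\hat g_i(\bar x,\nu)=0,\qquad i\in I. \tag{6}
$$

**Proof** Let $h_1,\dots,h_r$ list all the $f_k$ and those $g_i$ with $G_i(\bar x)=0$, and let $H_1,\dots,H_r$ be their suprema. Put

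$$
D:=\Big\{\sum_{j=1}^r\alpha_ja_j:\ \alpha_j\ge0,\ \sum_{j=1}^r\alpha_j=1,\ a_j\in A_{h_j}\Big\}.
$$

Since the sets $A_{h_j}$ are nonempty and convex, $D$ is the convex hull of their union. It is weak\* compact, being a continuous image of the product of a simplex with these sets.

Suppose that $0\notin D$. Then some $d\in X$ satisfies $\langle x^*,d\rangle<0$ for all $x^*\in D$. By Lemma 3.1,

$$
H_j(\bar x+td)<H_j(\bar x)\qquad\text{for all }j\text{ and all small }t>0.
$$

Each remaining constraint has $G_i(\bar x)<0$, so $G_i(\bar x+td)\le G_i(\bar x)+Lt\|d\|<0$ for small $t>0$. Hence, for all small $t>0$, the point $\bar x+td$ is feasible and strictly improves every objective. This contradicts Definition 2.1.

Therefore $0\in D$. Take the corresponding $\alpha_j$ as multipliers, and put $\lambda_i:=0$ when $G_i(\bar x)<0$. Since every $A_{g_i}$ is nonempty, (5) holds. By (3), the supremum in (6) equals $G_i(\bar x)$, so (6) holds too. $\square$

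**Remark 3.1** The saving over [14] comes from keeping the base point $\bar x$ fixed. An estimate of $\partial H(\bar x)$ involves difference quotients at moving base points, and [14] handles them with exact maximizers in $\mathfrak W$. Their existence, and the activity of their limit, are drawn from Lemmas 3.1 and 3.2 of that paper. Here the near maximizers $w_n$ lie in $W$ itself, so their cluster point is active by the definition (2). No semicontinuity of $\hat h(x,\cdot)$, compactness of active sets, estimate of $\partial H$, scalarization, Fermat rule or maximum rule is used.

When subsequences can be extracted, the same argument gives the sequential statement.

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that all $U_k$ and $V_i$ are compact metrizable and that $B_{X^*}$ is weak\* sequentially compact (for instance, $X$ is separable or reflexive). Then the conclusion holds with $\bar\partial_1^{\,s}$ in place of $\bar\partial_1$.*

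**Proof** Define $A_h$ using $\bar\partial_1^{\,s}$. Now $\mathfrak W=W$, and in Lemma 3.1 we can take $(\omega,x^*)$ to be the limit of a subsequence. The rest of both proofs is unchanged. $\square$

For general uncertainty sets the sequential statement fails, even on the real line.

**Example 3.1** Let $X=\mathbb R$, $l=m=1$ and $\bar x=0$. Let $V_1$ be a singleton and $g_1\equiv-1$. Give $U_1=\mathbb N=\{1,2,\dots\}$ the discrete topology, and put

$$
f_1(x,n):=\max\Big\{-x,\ \frac1n-2\Big|x-\frac1n\Big|\Big\}.
$$

Assumptions (A1) and (A2) hold at every point, with $L=2$.

*Step 1: The point $0$ is a solution.* We have $F_1(0)=0$, and $F_1(x)\ge-x\ge0$ for $x\le0$. For $0<x\le1$, choose $n$ with $\frac1{2n}\le x\le\frac1n$. Then $F_1(x)\ge2x-\frac1n\ge0$.

*Step 2: The regularization.* For $n\in\mathbb N$, (2) gives $\hat f_1(x,n)=f_1(x,n)$, which equals $-x$ when $x\le\frac1{3n}$. A point $\mu\in\mathfrak U_1\setminus\mathbb N$ has neighborhoods omitting any given finite subset of $\mathbb N$, so

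$$
\hat f_1(x,\mu)=\lim_nf_1(x,n)=\max\{-x,-2|x|\}=-x.
$$

In particular, $\mathfrak U_1(0)=\mathfrak U_1$.

*Step 3: The sequential conditions fail.* A convergent sequence $(\mu_j)$ in $\mathfrak U_1$ takes only finitely many values in $\mathbb N$. Otherwise it would have a subsequence of distinct integers, and a function $\mathbb N\to\{0,1\}$ alternating along that subsequence would have no continuous extension. By Step 2, all the functions $\hat f_1(\cdot,\mu_j)$ therefore equal $-x$ on a common neighborhood of $0$. Hence

$$
\bar\partial_1^{\,s}\hat f_1(0,\mu)=\{-1\}\qquad\text{for every }\mu\in\mathfrak U_1.
$$

Condition (6) forces $\lambda_1=0$ and $\theta_1=1$. The sequential version of (5) then reads $0\in\{-1\}$, which is false.

With definition (1), on the other hand, $\partial_1\hat f_1(\frac3{4n},n)=\{2\}$ gives $2\in\bar\partial_1\hat f_1(0,\mu)$ for each cluster point $\mu$ of the sequence $(n)_n$. Thus $0\in[-1,2]\subseteq A_{f_1}$, in agreement with Theorem 3.1.

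## 4 Constraint Qualification and Regularity Condition

The KKT results [14, Theorems 4.1 and 4.2] follow from Theorem 3.1 by the reasoning of that paper. In our notation, their hypotheses read as follows.

**Definition 4.1** [14] The *robust Mangasarian–Fromovitz constraint qualification* (RMFCQ) holds at $\bar x$ if $0\notin\mathrm{cl}^*\mathrm{co}\bigcup_{i\in I}A_{g_i}$. The *robust Mangasarian–Fromovitz regularity condition* (RMFRC) holds at $\bar x$ if

$$
0\notin\mathrm{cl}^*\mathrm{co}\Big(\bigcup_{k\in K\setminus\{j\}}A_{f_k}\cup\bigcup_{i\in I}A_{g_i}\Big)\qquad\text{for each }j\in K.
$$

**Theorem 4.1** *In the setting of Theorem 3.1, let $\theta_k$, $\lambda_i$ be any multipliers satisfying its conclusion. Under the RMFCQ, some $\theta_k$ is positive. Under the RMFRC, every $\theta_k$ is positive.*

**Proof** If all $\theta_k$ vanish, then (5) expresses $0$ as a convex combination of points of the sets $A_{g_i}$, which the RMFCQ excludes. If some $\theta_j$ vanishes, then (5) expresses $0$ as a convex combination of points of the sets $A_{f_k}$, $k\ne j$, and $A_{g_i}$, which the RMFRC excludes. $\square$

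## 5 Conclusions

For uniformly locally Lipschitz data with finite suprema, the robust FJ conditions of [14] follow from one separation and one lemma along a ray. The proof uses only that the enlarged parameter space is compact and contains the original one densely, so it applies equally to any other compactification. The relaxed subdifferential is formed with cluster points. Convergent sequences suffice under the assumptions of Corollary 3.1, but not in general.
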